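# Improving True Accuracy in Cooperative Learning: A Tight Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cooperative learning model of Haddadan, Xin and Gao, $n$ networked agents average the outputs of their classifiers, and a planner may improve a few of them. The known guarantees concern how far predictions move toward the true label, or how many of them move. We study how often the predictions end up correct.

For independent classifiers with arbitrary error rates, on any network with non-negative weights, we give an efficient algorithm that brings every agent within $\epsilon$ of a prescribed accuracy by correcting $O(\log(n/\epsilon))$ times the optimal number of classifiers. For inverse polynomial $\epsilon$, improving this ratio by more than a constant factor is NP-hard. We extend the algorithm to partial improvements and to group dependence, and we show that pairwise independence does not suffice. In contrast, the total gain in accuracy under a fixed budget is NP-hard to approximate within $n^{1-\delta}$, even for independent classifiers with equal error rates.

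## 1 Introduction

Consider security agents that each run a private attack detector and revise their verdicts after hearing from their neighbors. An operator can afford to repair only a few detectors. A repair benefits everyone who listens to the repaired agent, directly or indirectly, and the operator wants every agent to reach the right verdict with high enough probability.

Haddadan, Xin and Gao (2024) formalized this setting and asked which classifiers should be improved to make the network most accurate. They optimized two substitutes for accuracy. The first is the total movement of the predictions toward the truth, which is linear in the selected set. The second is the number of faulty predictions that move toward the truth by any positive amount, which is a coverage function. Neither records whether a faulty prediction becomes correct. For example, if all influence weights are positive, the second objective credits every faulty agent as soon as one selected classifier errs, however small its influence.

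Accuracy itself has no diminishing returns. Suppose an agent gives weight $m$ to one classifier and weight $1$ to each of $m$ others, and all of them err independently with probability $1/2$. Correcting $s$ of the light classifiers gives accuracy $1/2+2^{s-m-1}$, so almost all of the benefit comes from the last few corrections. The usual analysis of greedy selection therefore does not apply. This paper addresses the question: *how few classifiers must be improved for every agent to be right as often as we require?*

### 1.1 Related Work

**Social learning and seeding.** Linear averaging models go back to DeGroot (1974) and Friedkin and Johnsen (1990). Golub and Jackson (2010) determined when such averaging is asymptotically correct. Following Kempe, Kleinberg and Tardos (2003), most guarantees for seeding rest on submodularity. This includes the $(1-1/e)$-approximation of Haddadan et al. (2024), which is the closest work to ours, and the placement of correctors under a spectral error measure by Itkin (2026). Saha et al. (2022) and Haddadan et al. (2026) study non-submodular voting objectives under linear influence, with deterministic initial opinions.

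**Covering under uncertainty.** An accuracy target is a chance constraint. Deterministic covering programs have logarithmic approximations (Kolliopoulos and Young, 2005). With independent random coefficients, a constraint that asks for one success becomes linear after taking logarithms (see Fischetti and Monaci, 2012). This fails when several successes are needed, a case for which Yao, Fan and Krokhmal (2024) develop exact reformulations. De (2018) gives an approximation scheme for a single Bernoulli knapsack constraint. For general distributions, Swamy (2011) and Xie and Ahmed (2020) exceed the permitted failure probability by a factor $1+\delta$ and pay a factor of order $1/\delta$ in cost. In our main theorem the price of precision is logarithmic, and there are $n$ constraints with arbitrary weights.

**Borrowed ideas.** Our outer loop is the iterative reweighting of Clarkson (1995) and Brönnimann and Goodrich (1995). Fixing the large coordinates before deriving a cut follows Carr et al. (2000) and Kolliopoulos and Young (2005). Tracking geometrically spaced prefixes is familiar from ordered optimization (Chakrabarty and Swamy, 2019). Our reductions use the encoding of independent sets by linear inequalities (Amaldi and Kann, 1995) and the cancellation of low-order correlations (Alon, Goldreich and Mansour, 2003). To our knowledge, the cut of Lemma 4.2 and the comparisons in Lemmas 4.6 and 4.7 are new.

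### 1.2 Summary of Contributions

We consider an aggregate and an egalitarian accuracy problem.

1. The aggregate gain in accuracy is NP-hard to approximate within $n^{1-\delta}$. With a logarithmically larger budget, the optimal total error can nearly be matched; see Theorems 3.3 and 3.4.
2. Our main result is an $O(\log(n/\epsilon))$-approximation for the egalitarian problem when the classifiers are independent and the selected ones are fully corrected. It places no condition on the error rates or on the non-negative weights; see Theorem 3.5.
3. The same algorithm handles partial improvements, improvements that vary with the agent and the data point, and group dependence. In several cases it meets the targets exactly; see Theorems 3.6 and 3.7.
4. The logarithmic ratio is optimal. The problem becomes as hard as minimum label cover under pairwise independence, and also under partial improvement with unrestricted weights and error rates; see Theorem 3.8.

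## 2 Models and Problem Definition

We use the model of Haddadan et al. (2024). The agents are $V=\{1,\dots,n\}$, with $n\ge2$. A random data point $a\in\Omega$ has label $y(a)\in\{-1,+1\}$, and agent $j$ makes the innate prediction $\hat y_j(a)\in\{-1,+1\}$. We write
$$\xi_j=\mathbf 1(\hat y_j(a)\ne y(a)),\qquad p_j=\mathbb P(\xi_j=1).$$
After communication, agent $i$ expresses $\sum_j\bar W_{ij}\hat y_j(a)$, where $\bar W$ is a given non-negative influence matrix. This covers the DeGroot, Friedkin–Johnsen and finite time models.

**Improving selected classifiers.** Fix $\varphi\in(0,1]$. Improving a set $S\subseteq V$ replaces $\hat y_j$ by $(1-\varphi)\hat y_j+\varphi y$ for each $j\in S$. The expressed prediction of $i$, multiplied by the true label, becomes
$$\mathcal Z_S(i)=\sum_{j\in V}\bar W_{ij}(1-2\xi_j)+2\varphi\sum_{j\in S}\bar W_{ij}\xi_j.\tag{1}$$
The prediction is *faulty* if this is negative, and *correct* otherwise. The accuracy of agent $i$ is
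$$\mathsf{acc}_i(S)=\mathbb P(\mathcal Z_S(i)\ge0),$$
which is non-decreasing in $S$. For a vector $v$ and a set $X$ we write $v(X)=\sum_{j\in X}v_j$.

### 2.1 Statement of Problems

Let $\mathsf{Err}(S)=\sum_i(1-\mathsf{acc}_i(S))$ be the expected number of faulty agents.

**Problem 1 (Aggregate accuracy).** Given $1\le k\le n$, maximize $\mathsf{Gain}(S)=\mathsf{Err}(\emptyset)-\mathsf{Err}(S)$ subject to $|S|\le k$.

**Problem 2 (Egalitarian accuracy).** Given targets $\tau_i\le\mathsf{acc}_i(V)$, find a smallest $S$ with $\mathsf{acc}_i(S)\ge\tau_i$ for all $i$. Its size is denoted by $\mathrm{OPT}$.

An *$(\alpha,\epsilon)$-solution* of Problem 2 is a set $S$ with $|S|\le\alpha\cdot\mathrm{OPT}$ and $\mathsf{acc}_i(S)\ge\tau_i-\epsilon$ for all $i$. Positive values of $\epsilon$ are taken to be at most $1/2$. An algorithm is *efficient* if it uses $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations and random samples, and succeeds with probability $1-2^{-\Omega(n)}$.

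## 3 Summary of Results

We work under one of two assumptions on the errors.

**Assumption 3.1 (Independence).** The $\xi_j$ are mutually independent, and the rates $p_j$ are known.

**Assumption 3.2 (Group dependence).** There is a hidden state with $d$ possible values, conditioned on which the $\xi_j$ are mutually independent. The law of the state and the conditional error rates are known.

The model of Haddadan et al. (2024) with red, blue and white agents has $d=3$ when its sources of randomness are mutually independent. Either everyone acts alone, or the groups act and red is right, or the groups act and blue is right.

### 3.1 Optimizing the aggregate accuracy

The aggregate movement of predictions can be maximized by sorting (Haddadan et al., 2024). Aggregate accuracy is much harder.

**Theorem 3.3.** *Fix rational $p\in(0,1/2]$ and $\varphi\in(0,1]$, and fix $\delta>0$. Problem 1 is NP-hard to approximate within $n^{1-\delta}$, even if the classifiers are independent and all have error rate $p$.*

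A larger budget gives the following trade-off, whose factor $1/\delta$ is of the kind found in the bicriteria results cited above.

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $\varphi=1$, and let $\epsilon\le\delta\le1$. An efficient algorithm finds $S$ with*
$$|S|=O\big(k\,\delta^{-1}\log(n/\epsilon)\big),\qquad \mathsf{Err}(S)\le(1+\delta)\min_{|S^*|\le k}\mathsf{Err}(S^*)+\epsilon .$$

### 3.2 Optimizing the egalitarian accuracy

**Approximate solution assuming independence.** The next theorem is our main result.

**Theorem 3.5.** *Suppose Assumption 3.1 holds and $\varphi=1$. For every non-negative $\bar W$ and all error rates and targets, an efficient algorithm finds an $(O(\log(n/\epsilon)),\epsilon)$-solution of Problem 2.*

Trying all common targets on a grid of spacing $\epsilon$ gives a budgeted version. For any $k$ we obtain a set $S$ of size $O(k\log(n/\epsilon))$ with
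$$\min_i\mathsf{acc}_i(S)\ \ge\ \max_{|S^*|\le k}\ \min_i\mathsf{acc}_i(S^*)-2\epsilon .$$

**Approximate solution with partial improvement.** A *band* of row $i$ is a set of agents $j$ with $\bar W_{ij}>0$ in which the smallest weight is at least $1-\varphi$ times the largest. Let $b\ge1$ be such that the support of each row splits into at most $b$ bands. We can take $b=1$ if $\varphi=1$. We can always take $b\le1+\varphi^{-1}\ln\Lambda$, where $\Lambda$ is the largest ratio between positive entries of one row.

**Theorem 3.6.** *Suppose Assumption 3.1 holds, and let $\varphi\in(0,1]$.*

*(a) If all $p_j\ge\beta>0$, an efficient algorithm finds an $(O(\beta^{-1}\log(n/\epsilon)),\epsilon)$-solution. More generally, this holds when agent $j$ is improved by an amount $\varphi_j(a)\in[0,\varphi]$ on data point $a$, provided the variables $\xi_j\varphi_j(a)/\varphi$ are independent with means at least $\beta$ and the model can be sampled.*

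*(b) For arbitrary error rates, an efficient algorithm finds an $(O(b\log n\log(n/\epsilon)),\epsilon)$-solution.*

*(c) If all $p_j\in(0,1)$ and the odds $p_j/(1-p_j)$ are within a factor $\kappa$ of each other, an $(O(b\log n\log2\kappa),0)$-solution is found with high probability using polynomially many exact evaluations of accuracies.*

Exact evaluation takes polynomial time by dynamic programming when $\varphi$ is a fixed rational and each row is proportional to a vector of polynomially bounded integers. Improvements that depend on the agent and the data point, as in (a), were proposed as a future direction by Haddadan et al. (2024).

**Approximate solution assuming group dependence.**

**Theorem 3.7.** *(a) Under Assumption 3.2, Theorems 3.4, 3.5 and 3.6(b) hold with the size bounds multiplied by $d$.*

*(b) Let $\varphi=1$, and suppose $V$ is partitioned into $d$ known groups such that the law of $\xi$ is invariant under permutations within each group. Then an $(O(d\log n),0)$-solution is found with high probability using polynomially many exact evaluations.*

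**Limits of approximation.** We call a task *quasi-NP-hard* if it is NP-hard under quasi-polynomial time reductions.

**Theorem 3.8.** *There are constants $c,c'>0$ such that, for $\epsilon=n^{-c'}$ and every fixed $\delta>0$, finding an $(\alpha,\epsilon)$-solution of Problem 2 is:*

*(a) NP-hard for $\alpha=c\ln n$, when $\varphi=1$ and the errors are independent with rate $1/2$;*

*(b) quasi-NP-hard for $\alpha=2^{\log^{1-\delta}n}$, when $\varphi=1$ and the errors are pairwise independent with rate $1/2$, even if their law is explicit and can be sampled efficiently;*

*(c) quasi-NP-hard for $\alpha=2^{\log^{1-\delta}n}$, for each fixed rational $\varphi\in(0,1)$ and independent errors.*

By (a), Theorem 3.5 is tight. By (b), its hypothesis cannot be weakened to the pairwise independence considered by Haddadan et al. (2024). By (c), a parameter such as $\beta$ or $b$ is necessary in Theorem 3.6. Theorems 3.3 and 3.8 are proved in Appendix A.4.

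## 4 Algorithms

Our algorithms maintain a fractional selection $x$ and sample a set $T$ from a multiple of it. For each agent they then compute a linear inequality that holds for every set that does noticeably better than $T$ for that agent. With good probability $x$ violates all these inequalities, and this tells us how to update it.

### 4.1 Certificates and reweighting

Fix a linear order on $V$, called the *ranking*. For agent $i$, the ranking lists $V$ by non-increasing $\bar W_{ij}$.

**Definition 4.1 (Certificates).** A *counter* is a pair $(v,h)$ with $v\in[0,1]^V$ and $h\ge1$, together with a direction, forward or backward. Its *prefixes* are the initial segments of the ranking read in that direction. Counters are forward unless stated otherwise. The *length* of a family of counters is the sum of their values $h$.

For disjoint sets $R$ and $S$, we say that $R$ *outruns* $S$ if, for every counter $(v,h)$ in the family and every prefix $P$ of that counter,
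$$v(S\cap P)\ge1\ \Longrightarrow\ v(R\cap P)\ge h.$$
The family is an *$\epsilon$-certificate* for $f:2^V\to[0,1]$ if $f(U\cup R)\ge f(U\cup S)-\epsilon$ whenever $U,R,S$ are pairwise disjoint and $R$ outruns $S$.

**Sampling.** Given $x\in\mathbb R_{\ge0}^V$ and $C>0$, let $A=\{j:Cx_j\ge1\}$. Let $R$ contain each $j\notin A$ independently with probability $Cx_j$, and put $T=A\cup R$.

A counter $(v,h)$ is *open at $j$* if the members of $R$ strictly before $j$, in its direction, have total $v$-value less than $h+1$. Define the *cut* $g\in[0,1]^V$ by $g_j=0$ on $A$, and
$$g_j=\min\Big(1,\sum_{(v,h)\text{ open at }j}v_j\Big)\qquad\text{for } j\notin A.$$

The following lemma is proved in Appendix A.1.

**Lemma 4.2.** *Suppose the counters form an $\epsilon$-certificate for $f$ of length at most $H$.*

*(a) Every $S^*\subseteq V$ with $g(S^*)<1$ satisfies $f(T)\ge f(S^*)-\epsilon$.*

*(b) With probability at least $1-1/(4n)$, we have $\langle g,x\rangle\le4(3H+\ln8n)/C$.*

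**Reweighting.** For a budget $k\ge1$ we start from $x_j=k/n$. To *reweight by* $g\in[0,1]^V$, multiply each $x_j$ by $1+g_j$ and rescale so that $x(V)=k$.

**Lemma 4.3.** *Let $|S^*|=k$ and $\Phi=\sum_{j\in S^*}\log_2x_j$. Initially $\Phi\ge-n$, and always $\Phi\le0$. Reweighting by $g$ increases $\Phi$ by at least $g(S^*)-2\langle g,x\rangle$.*

*Proof.* Initially $\Phi=-k\log_2(n/k)\ge-n$. The AM–GM inequality and $x(S^*)\le k$ give $\Phi\le0$. The increase equals $\sum_{j\in S^*}\log_2(1+g_j)-k\log_2(1+\langle g,x\rangle/k)$. Now use $\log_2(1+z)\ge z$ on $[0,1]$ and $\log_2(1+z)\le2z$ for $z\ge0$. ∎

### 4.2 The egalitarian accuracy

Let $f_1,\dots,f_n:2^V\to[0,1]$ have $\epsilon$-certificates of length at most $H$, each for its own ranking. Assume their values can be estimated within $\epsilon$, where $\epsilon=0$ means exact evaluation. A set *passes test $i$* if its estimated $f_i$-value is at least $\tau_i-2\epsilon$. Put $C=16(3H+\ln8n)$.

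**Algorithm $\mathsf{AccAlg}$.** If $\emptyset$ passes all tests, return it. Otherwise, for $k=1,\dots,n$, initialize $x$ and repeat the following round $20n$ times.

1. Sample $T$, and compute the cut $g^i$ of each $f_i$.
2. Call the round *good* if $|T|\le4Ck$ and $\langle g^i,x\rangle\le1/4$ for all $i$. If it is not good, go to the next round.
3. If $T$ passes all tests, return $T$. Otherwise choose a failed test $i$ and reweight by $g^i$.

**Theorem 4.4.** *Suppose $f_i(S^*)\ge\tau_i$ for all $i$. With probability $1-2^{-\Omega(n)}$, $\mathsf{AccAlg}$ returns a set $T$ with $|T|=O(H+\log n)\,|S^*|$ and $f_i(T)\ge\tau_i-3\epsilon$ for all $i$.*

*Proof.* Any returned set satisfies $f_i(T)\ge\tau_i-3\epsilon$. If $S^*=\emptyset$, the empty set is returned. Otherwise it suffices to show that the algorithm stops no later than at $k=|S^*|$.

We have $\mathbb E|T|\le Ck$. By Markov's inequality and Lemma 4.2(b), each round is good with probability at least $1/2$, whatever the past. So with probability $1-2^{-\Omega(n)}$, the algorithm either stops or sees more than $2n$ good rounds at $k=|S^*|$.

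If test $i$ fails in a good round, then $f_i(T)<\tau_i-\epsilon\le f_i(S^*)-\epsilon$. Lemma 4.2(a) gives $g^i(S^*)\ge1$, so $\Phi$ increases by at least $1/2$. By Lemma 4.3 this can happen at most $2n$ times. ∎

For $f_i=\mathsf{acc}_i$ and $\epsilon>0$, using $O(n/\epsilon^2)$ fresh samples per estimate makes all estimates valid with probability $1-2^{-\Omega(n)}$. It remains to construct short certificates. For $\epsilon>0$, put
$$L=\lceil\log_2(3n/\epsilon)\rceil .$$

#### 4.2.1 Independent classifiers

Classifiers that err often can be handled by concentration.

**Lemma 4.5.** *Let $(D_j)_{j\in F}$ be independent $[0,1]$-valued variables with means at least $\beta$. There is an explicit family of counters of length $O(L/\beta)$ with the following property. If $R$ outruns $S$, then with probability at least $1-n2^{-L}$ we have $D(R\cap F\cap P)\ge|S\cap F\cap P|$ for every prefix $P$.*

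Rare errors do not concentrate, so we compare them by a coupling. Treating each of the $L$ dyadic ranges of error rates separately would give length $O(L\log n)$. The next lemma removes the extra logarithm by pooling the ranges.

**Lemma 4.6.** *For independent errors with arbitrary rates, there is an explicit family of counters of length $O(L)$ with the following property. If $R$ outruns $S$, then the laws of $(\xi_j)_{j\in R}$ and $(\xi_j)_{j\in S}$ have a coupling in which, with probability at least $1-\epsilon$,*
$$\xi(R\cap P)\ge\xi(S\cap P)\quad\text{for every prefix }P.\tag{2}$$

Both lemmas are proved in Appendix A.2.

**Proof of Theorem 3.5.** Fix $i$ and write $w_j=\bar W_{ij}$. Let $U,R,S$ be pairwise disjoint, with $R$ outrunning $S$ for the counters of Lemma 4.6. Since $\varphi=1$, equation (1) gives
$$\mathcal Z_{U\cup R}(i)=B-2\sum_{j\in S}w_j\xi_j,\qquad \mathcal Z_{U\cup S}(i)=B-2\sum_{j\in R}w_j\xi_j,$$
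where $B$ depends only on errors outside $U\cup R\cup S$. Draw the errors on $R$ and $S$ from the coupling, and draw $B$ independently of them. Each of the two expressions keeps its law, because neither involves errors from both $R$ and $S$.

The vector $w$ is a non-negative combination of indicators of prefixes. Hence (2) implies $\sum_Rw_j\xi_j\ge\sum_Sw_j\xi_j$, and so $\mathsf{acc}_i(U\cup R)\ge\mathsf{acc}_i(U\cup S)-\epsilon$. The counters are therefore an $\epsilon$-certificate of length $O(L)$. Apply Theorem 4.4 and replace $\epsilon$ by $\epsilon/3$. ∎

*Remark.* The same coupling gives a certificate for $f_i(S)=\mathbb P(\sum_{j\in S}w_{ij}\xi_{ij}\ge t_i)$, where $w_{ij}\ge0$ and the Bernoulli variables of each row are independent. We thus also get an $(O(\log(n/\epsilon)),\epsilon)$-solution for unit-cost chance-constrained covering with at most $n$ rows and columns. This includes the set multicover constraints of Yao et al. (2024).

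#### 4.2.2 Partial improvement

If $\varphi<1$, an improved classifier still does some harm, and improving a heavier one can be worse than improving a lighter one. Inside a band, however, a classifier can be exchanged for heavier and lighter ones together. Write $o_j=p_j/(1-p_j)$.

**Lemma 4.7.** *Assume the errors are independent with rates in $(0,1)$. Let $\{j\},J^+,J^-$ be disjoint subsets of one band of row $i$. Suppose the weights on $J^+$ are at least $\bar W_{ij}$, the weights on $J^-$ are at most $\bar W_{ij}$, and $o(J^+),o(J^-)\ge o_j$. Then for every $U$ disjoint from these three sets,*
$$\mathsf{acc}_i(U\cup J^+\cup J^-)\ge\mathsf{acc}_i(U\cup\{j\}).$$

The proof is in Appendix A.3.

**Proof of Theorem 3.6.** In each case we give a certificate and apply Theorem 4.4.

For (a), use Lemma 4.5 with $F=V$ and $D_j=\xi_j\varphi_j(a)/\varphi$. If $R$ outruns $S$, then with probability at least $1-\epsilon$ we have $D(R\cap P)\ge D(S\cap P)$ for all prefixes. On that event,
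$$\mathcal Z_{U\cup R}(i)-\mathcal Z_{U\cup S}(i)=2\varphi\Big(\sum_{j\in R}\bar W_{ij}D_j-\sum_{j\in S}\bar W_{ij}D_j\Big)\ge0.$$

For (c), agents of weight zero can be ignored. Split each band into at most $1+\log_2\kappa$ cells, in each of which the odds differ by a factor of at most $2$. For every cell $X$ and every $r\in\{1,2,4,\dots\}$ with $r\le n$, take the counter $(\mathbf 1_X/r,8)$ in both directions. The length is $O(b\log n\log2\kappa)$.

Suppose $R$ outruns $S$. If a prefix in either direction has $s\ge1$ members of $S\cap X$, choosing $r\le s<2r$ shows that it has at least $4s$ members of $R\cap X$. Give the $s$-th member of $S\cap X$ from the top, as its $J^+$, members $2s-1$ and $2s$ of $R\cap X$ from the top. Assign the sets $J^-$ in the same way from the bottom. All these pairs are disjoint because $|R\cap X|\ge4|S\cap X|$, and they satisfy the conditions of Lemma 4.7. Exchange the members of $S$ one at a time, and then add the rest of $R$. Accuracy never decreases, so we have a $0$-certificate.

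For (b), move each $p_j$ to the nearest point of $[\epsilon/(2n),1-\epsilon/(2n)]$. This changes every accuracy by at most $\epsilon/2$ and gives $\kappa\le(2n/\epsilon)^2$. The certificate from (c) for the new rates is an $\epsilon$-certificate for the original ones. ∎

#### 4.2.3 Group dependent classifiers

**Proof of Theorem 3.7.** For (a), take the union of the certificates of the $d$ conditional laws. If $R$ outruns $S$, the certificate inequality holds in every state, and so it holds on average. The proofs of the three theorems use only certificates and sampling.

For (b), take the counters $(\mathbf 1_X/r,2)$ for each group $X$ and each $r\in\{1,2,4,\dots\}$ with $r\le n$. If $R$ outruns $S$, the $s$-th member $j'$ of $R\cap X$ precedes the $s$-th member $j$ of $S\cap X$. Improving $j$ rather than $j'$ leaves the weighted error $\bar W_{ij'}\xi_{j'}$. Jointly with the errors outside $\{j,j'\}$, this has the law of $\bar W_{ij'}\xi_j$, which is at least $\bar W_{ij}\xi_j$. So exchanging $j$ for $j'$ does not decrease accuracy. Making these exchanges in turn and adding the rest of $R$ gives a $0$-certificate of length $O(d\log n)$. ∎

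### 4.3 The aggregate accuracy

**Proof of Theorem 3.4.** Let $S^*$ be optimal, with $|S^*|=k$. Use the certificates of Theorem 3.5 and multiply $C$ by $2/\delta$. Call a round good if $|T|\le4Ck$ and $\langle g^i,x\rangle\le\delta/8$ for all $i$. This again has probability at least $1/2$.

In a good round, let $e_i\ge0$ estimate $1-\mathsf{acc}_i(T)$ within $\epsilon$, and let $E=\sum_ie_i$. If $E=0$, return $T$. Otherwise reweight by $\bar g=\sum_ie_ig^i/E$. Lemma 4.2(a) gives
$$1-\mathsf{acc}_i(S^*)\ge e_i\,(1-g^i(S^*))-2\epsilon,$$
the inequality being trivial when $g^i(S^*)\ge1$. Summing over $i$ gives $E\,(1-\bar g(S^*))\le\mathsf{Err}(S^*)+2n\epsilon$.

A good round with $\bar g(S^*)\ge\delta/2$ increases $\Phi$ by at least $\delta/4$. So one of the first $\lfloor4n/\delta\rfloor+1$ good rounds has $\bar g(S^*)<\delta/2$, and in that round $E\le(1+\delta)(\mathsf{Err}(S^*)+2n\epsilon)$. Run $O(n/\delta)$ rounds and return the set of the good round with the smallest $E$. Its total error is at most $(1+\delta)\mathsf{Err}(S^*)+5n\epsilon$. Finally, replace $\epsilon$ by $\epsilon/(5n)$. ∎

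## Conclusion

For independent classifiers, the number of corrections needed to make every agent accurate can be approximated within a logarithmic factor, and this is optimal. The aggregate gain in accuracy under a fixed budget admits no comparable approximation.

**Limitations and Future Directions.**

1. For arbitrary error rates, Theorem 3.5 misses the targets by an additive $\epsilon$. It does not give relative guarantees for exponentially small error probabilities.
2. For $\varphi<1$, we do not know the optimal dependence on the number of bands.
3. The algorithms need non-negative weights, and the hard instances use one round of directed averaging. Signed networks and restricted graph classes remain to be studied.

## References

- N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
- E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 1995.
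- H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.
- R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
- D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. *SODA*, 2018.
- M. DeGroot. Reaching a consensus. *Journal of the American Statistical Association*, 1974.
- M. Fischetti and M. Monaci. Cutting plane versus compact formulations for uncertain (integer) linear programs. *Mathematical Programming Computation*, 2012.
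- N. Friedkin and E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 1990.
- B. Golub and M. Jackson. Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics*, 2010.
- S. Haddadan, C. Xin and J. Gao. Optimally improving cooperative learning in a social setting. *ICML*, 2024. arXiv:2405.20808.
- S. Haddadan, C. Xin and J. Gao. Coalitional rank manipulation under linear social influence: complexity and approximation. arXiv:2612.04355, 2026.
- J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 1999.
- I. Itkin. How much does correctness cost? Budgeted placement of strong correctors in a weak multi-agent swarm. arXiv:2607.09765, 2026.
- D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- S. Kolliopoulos and N. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 2005.
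- G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 2001.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
- A. Saha, X. Ke, A. Khan and L. Lakshmanan. Voting-based opinion maximization. arXiv:2209.06756, 2022.
- C. Swamy. Risk-averse stochastic optimization: probabilistically-constrained models and algorithms for black-box distributions. *SODA*, 2011.
- W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 2020.
- S. Yao, N. Fan and P. Krokhmal. Chance-constrained set multicover problem. arXiv:2411.04237, 2024.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

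## A Additional material: proofs

### A.1 Missing proof from Section 4.1: the cut

**Proof of Lemma 4.2.** (a) Put $U=S^*\cap T$, $S=S^*\setminus T$ and $R'=T\setminus S^*$. It suffices to show that $R'$ outruns $S$.

Fix a counter $(v,h)$. The positions at which it is open form a prefix $Q$. Since $g(S^*)<1$, the truncation in the definition of $g$ is inactive on $S^*\setminus A$. Therefore
$$v((S^*\setminus A)\cap Q)<1.\tag{3}$$
Let $P$ be a prefix with $v(S\cap P)\ge1$. By (3), $P$ strictly contains $Q$. The counter is not open at the first position after $Q$, so $v(R\cap Q)\ge h+1$. Also $v(R\cap S^*\cap Q)<1$ by (3). Hence $v(R'\cap P)\ge h$.

(b) Fix a direction, and define $g'$ like $g$ but using only the counters of that direction. The members of $R$ at which a counter $(v,h)$ is open have total $v$-value less than $h+2\le3h$. Thus $g'(R)\le3H$ always.

Reveal $R$ in the chosen direction. For $j\notin A$, the value $g'_j\in[0,1]$ is determined before $j$ is revealed, and
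$$\mathbb E\big[e^{-g'_j\mathbf 1(j\in R)}\mid\text{past}\big]=1-Cx_j(1-e^{-g'_j})\le e^{-Cx_jg'_j/2}.$$
It follows that $\mathbb E\exp\big(\tfrac C2\langle g',x\rangle-g'(R)\big)\le1$. By Markov's inequality, $\tfrac C2\langle g',x\rangle\le3H+\ln8n$ with probability at least $1-1/(8n)$. The claim follows because $g$ is at most the sum of the vectors $g'$ of the two directions. ∎

### A.2 Missing proofs from Section 4.2.1: the coupling

**Proof of Lemma 4.5.** For each $r\in\{1,2,4,\dots\}$ with $r\le n$, take the counter $(\mathbf 1_F/r,(4+8L/r)/\beta)$. The length is at most $(4(1+\log_2n)+16L)/\beta$.

For $r\le|S\cap F|$, let $P_r$ be the shortest prefix with $r$ members of $S\cap F$. It has at least $(4r+8L)/\beta$ members of $R\cap F$, so $D(R\cap F\cap P_r)$ has mean at least $4r+8L$. By the Chernoff bound, this sum is below half its mean with probability at most $e^{-L}$. Hence, with probability at least $1-n2^{-L}$, it is at least $2r$ for every such $r$. A prefix with $s$ members of $S\cap F$, where $r\le s<2r$, contains $P_r$. This proves the claim. ∎

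**Proof of Lemma 4.6.** Let $\lambda_j=-\ln(1-p_j)\in[0,\infty]$, so that $p_j\le\lambda_j$. Note that $L\ge4$. Call $j$ *frequent* if $\lambda_j>2^{-4}$, *negligible* if $\lambda_j\le2^{-L}$, and *rare* otherwise. Frequent agents have $p_j>1/17$. Partition the rare agents into the classes
$$V_\ell=\{j:2^{-\ell-1}<\lambda_j\le2^{-\ell}\},\qquad4\le\ell<L,$$
and put $\mu_j=2^{-\ell}$ for $j\in V_\ell$.

*Parameters.* For each integer power of two $M\in[2^{-L},n]$, let
$$r(M)=\begin{cases}\lceil L/\log_2(1/(2M))\rceil&\text{if }M\le1/4,\\ \max(L,12M)&\text{if }M\ge1/2.\end{cases}$$
If $\lambda(X)\le2M$, a union bound over the subsets of $X$ of size $r(M)$ gives
$$\mathbb P\big(\xi(X)\ge r(M)\big)\le\frac{(2M)^{r(M)}}{r(M)!}\le2^{-L}.\tag{4}$$
For $M\ge1/2$, the last step uses $r!\ge(r/e)^r$ and $e/6<1/2$.

Let $\ell_0=\lceil\log_2(2L)\rceil$ and $m_\ell=\lceil L/\max(1,\ell-\ell_0)\rceil$. We claim that for $\ell\ge4$,
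$$2^{-\ell}>M/r(M)\ \Longrightarrow\ r(M)\le m_\ell.\tag{5}$$
The hypothesis gives $r(M)>16M$, which forces $r(M)\le L$. This settles the case $\ell\le\ell_0$. If $\ell>\ell_0$, then $2M<2L\cdot2^{-\ell}\le2^{\ell_0-\ell}$. Thus $M<1/4$ and $\log_2(1/(2M))>\ell-\ell_0$, which proves (5).

*Counters.* We use three kinds:

1. the counters of Lemma 4.5 for the frequent agents, with $D_j=\xi_j$ and $\beta=1/17$;
2. $(\mathbf 1_{V_\ell}/r,8)$, for each $\ell$ and each $r\in\{1,2,4,\dots\}$ with $r\le m_\ell$;
3. $(v^M,10)$ for each $M$, where $v^M_j=\min(\mu_j/M,1/r(M))$ for rare $j$, and $v^M_j=0$ otherwise.

The first and third kinds have length $O(L)$. The number of counters of the second kind is at most
$$\sum_\ell(1+\log_2m_\ell)\le\ell_0(1+\log_2L)+\sum_{s=1}^L\big(2+\log_2(L/s)\big)=O(L),$$
since $L^L/L!\le e^L$.

Now suppose $R$ outruns $S$. In class $V_\ell$, call the first $m_\ell$ members of $S$ *early* and any others *late*. Let $S_1$ be the set of all late members. Number the members of $R$ within each class in ranking order. Let $R_0$ consist of the even-numbered members of all classes, and $R_1$ of the odd-numbered ones. We treat four disjoint collections of agents, independently of each other.

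*Negligible agents.* Draw their errors independently. With probability at least $1-n2^{-L}$, none of them errs.

*Frequent agents.* Draw their errors independently. By Lemma 4.5, (2) holds for these agents with probability at least $1-n2^{-L}$.

*Early members and $R_0$.* Let $j$ be the $s$-th early member of $V_\ell$. The counter of the second kind with $r\le s<2r$ shows that at least $4s$ members of $R\cap V_\ell$ precede $j$. So members $2s-1$ and $2s$ of $R_0\cap V_\ell$ precede $j$; assign them to $j$. Their values of $\lambda$ sum to at least $\lambda_j$, so the probability that at least one of them errs is at least $p_j$. Couple the pair with $j$ so that one of the two errs whenever $j$ does. The pairs are disjoint, and we use independent couplings for them. Unassigned members of $R_0$ are drawn independently. Then (2) holds surely for this collection.

*Late members and $R_1$.* Let $P$ be a prefix that meets $S_1$, and let $M=M(P)$ be the power of two with $M\le\mu(S_1\cap P)<2M$.

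We first show that $v^M(S\cap P)\ge1$. This is immediate if $\mu_j\le M/r(M)$ for all $j\in S_1\cap P$. Otherwise $P$ contains a late member of a class with $2^{-\ell}>M/r(M)$. It then contains all $m_\ell$ early members of that class. Each of them has $v^M_j=1/r(M)$, and (5) gives the inequality.

Consequently $v^M(R\cap P)\ge10$. The vector $v^M$ is constant on each class, and $R_1$ contains at least half of each set $R\cap V_\ell\cap P$. Therefore
$$v^M(R_1\cap P)\ge5.\tag{6}$$

Let $\theta_1,\theta_2,\dots$ be independent exponential variables of mean $1$. Generate the errors of a set as follows. Scan it in ranking order with a clock set to $\theta_1$, and subtract $\lambda_j$ from the clock at agent $j$. If the clock becomes non-positive, declare that $j$ errs and reset the clock to the next $\theta$. By memorylessness, the errors are independent with probabilities $1-e^{-\lambda_j}=p_j$. We use the *same* sequence $\theta$ to scan $S_1$ and to scan $R_1$.

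By (4), with probability at least $1-n2^{-L}$, every prefix $P$ that meets $S_1$ has $\xi(S_1\cap P)\le r(M(P))$. Assume this event, and let $s=\xi(S_1\cap P)\ge1$. The first $s$ clocks expired within $S_1\cap P$, so
$$\theta_1+\dots+\theta_s\le\lambda(S_1\cap P)<2M.$$
Suppose $R_1\cap P$ had fewer than $s$ errors. Its non-erring members would form at most $s$ runs, and the values $\lambda_j$ in the $t$-th run would sum to less than $\theta_t$. These members would have total $\lambda$ below $2M$ and total $\mu$ below $4M$. They would thus contribute less than $4$ to $v^M(R_1\cap P)$. The erring members would contribute at most $(s-1)/r(M)<1$. This contradicts (6), so (2) holds for this collection.

Adding over the four collections proves (2) with probability at least $1-3n2^{-L}\ge1-\epsilon$. By construction, the errors within $R$ and the errors within $S$ have the required product laws. ∎

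### A.3 Missing proof from Section 4.2.2: the exchange

**Proof of Lemma 4.7.** Write $w_u=\bar W_{iu}$ and $\gamma=1-\varphi$. Condition on the errors outside $\{j\}\cup J^+\cup J^-$, and let $X$ be the set of erring agents inside it. The probability of $X$ is proportional to $\prod_{u\in X}o_u$. There is a number $t$ such that agent $i$ is correct exactly when the weight of $X$ is at most $t$, where the weights of improved agents are multiplied by $\gamma$.

Call $X$ a *loss* if $i$ is correct when $j$ is improved but faulty when $J^+\cup J^-$ is improved. Call $X$ a *win* in the opposite case. A set $X$ not containing $j$ is a win exactly when
$$\gamma w(X)\le t<w(X).\tag{7}$$
A loss must contain $j$. It must also avoid $J^+$, since otherwise improving $J^+$ removes at least as much weight as improving $j$. So it has the form $\{j\}\cup Y$ with $Y\subseteq J^-$, and
$$\gamma w_j+w(Y)\le t<w_j+\gamma w(Y).\tag{8}$$
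We assign to each loss a set of wins of at least the same total probability.

Suppose $Y\ne\emptyset$, and let $u\in J^+$. The band condition gives $w_j\ge\gamma w_u$ and $w(Y)\ge\gamma w_u$. Hence
$$\gamma(w_u-w_j)\le\gamma(1-\gamma)w_u\le(1-\gamma)w(Y).$$
Together with (8), this gives $\gamma(w_u+w(Y))\le t<w_u+w(Y)$. By (7), $\{u\}\cup Y$ is a win for every $u\in J^+$. These wins have enough probability because $o(J^+)\ge o_j$.

Suppose $Y=\emptyset$, so that $\gamma w_j\le t<w_j$. Let $w_{\max}$ be the largest weight in the band. If $t\ge\gamma w_{\max}$, every singleton in $J^+$ satisfies (7). Otherwise $t$ is below all weights in the band, and every singleton in $J^-$ satisfies (7). In both cases the total odds are at least $o_j$.

Different losses receive disjoint sets of wins. Indeed, the wins used for $Y\ne\emptyset$ have at least two elements and meet $J^-$ exactly in $Y$. Thus a win is at least as likely as a loss. ∎

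### A.4 Hardness results

Scaling a row does not change its accuracy. So every matrix below can be made row-stochastic and realized by one round of averaging. The agents whose rows we specify are called *readers*. Every other agent listens only to itself and, in Problem 2, has target $0$. An agent is *private* to a reader if no other reader listens to it. The *harm* of a collection of agents to a reader is the total weight of its erring members, with the weights of improved agents multiplied by $\gamma=1-\varphi$.

#### A.4.1 Aggregate accuracy

**Proof of Theorem 3.3.** Fix $\delta\in(0,1/3)$. It is NP-hard to distinguish $N$-vertex graphs that have an independent set of size $K=\lceil N^{1-\delta}\rceil$ from those that have none larger than $N^\delta$ (Håstad, 1999; Zuckerman, 2007). We rule out the ratio $n^{1-3\delta}$, which suffices since $\delta$ is arbitrary.

Fix an integer $q\ge3/\delta$. Create a block of $N^2$ agents for each vertex, and set $k=KN^2$ and $\Delta=p\varphi N^2$. For each independent set $Q$ of size $q$, with neighborhood $\Gamma(Q)$, create a reader. It gives weight $2$ to the agents in blocks of $Q$, weight $0$ to those in blocks of $\Gamma(Q)$, and weight $1$ to the other block agents. Let $w_Q$ be the sum of these weights, and put
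$$t_Q=p\,w_Q-\Delta(K+q-1/4).$$
The reader also gives weight $w_Q-2t_Q>0$ to a private *anchor*. All error rates are $p$. There are $n\le3N^q$ agents.

Given $S$, let $s_u$ be the improved fraction of block $u$, and let $Y_Q$ be the harm of the block agents to reader $Q$. Then
$$\mathbb EY_Q=t_Q+\Delta\Big(K-\sum_us_u+q-\tfrac14-s(Q)+s(\Gamma(Q))\Big).\tag{9}$$
By Hoeffding's inequality, $|Y_Q-\mathbb EY_Q|<\Delta/4$ except with probability $e^{-\Omega(N)}$.

Suppose the anchor is not improved. If it errs, the reader is correct exactly when $Y_Q\le t_Q$. If it does not err, the reader is correct exactly when $Y_Q\le w_Q-t_Q$. Since $w_Q-t_Q\ge p\,w_Q+\Delta$, the latter holds with probability $1-e^{-\Omega(N)}$ even for $S=\emptyset$.

If $I$ is an independent set of size $K$, improve its blocks. For each $Q\subseteq I$, this moves $\mathbb EY_Q$ from above $t_Q+\Delta$ to $t_Q-\Delta/4$. Each such reader gains $p-o(1)$, so the optimal gain is $\Omega(N^{(1-\delta)q})$.

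Now take any $S$ with $|S|\le k$, and call $Q$ *served* if $s(Q)-s(\Gamma(Q))>q-1/2$. By (9), a reader that is not served, and whose anchor is not improved, gains only $e^{-\Omega(N)}$. Improved agents and the readers of improved anchors number at most $2k$. Hence, for large $N$,
$$\mathsf{Gain}(S)\le\#\{\text{served }Q\}+2k+1,\qquad k\le N^{\delta q}.$$
Vertices of a served set have $s_u>1/2$, and their neighbors have $s_u<1/2$. The union of the served sets is therefore independent.

If the graph has no independent set larger than $N^\delta$, at most $N^{\delta q}$ sets are served. If it has one of size $K$, an $n^{1-3\delta}$-approximation has gain $\Omega(N^{2\delta q})$ and so serves more than $N^{\delta q}$ sets. Counting the served sets distinguishes the two cases in polynomial time. ∎

#### A.4.2 Egalitarian accuracy

**Proof of Theorem 3.8(a).** Set cover is NP-hard to approximate within some constant times the logarithm of the instance size (Raz and Safra, 1997). Add copies of singleton sets until every element lies in the same odd number $D$ of sets. This does not change the optimum.

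Create an agent for each set, and a reader for each element that gives weight $1$ to the $D$ sets containing it. A reader whose element is not covered by $S$ has accuracy $1/2$. A reader whose element is covered has accuracy at least
$$\frac12+\binom{D-1}{(D-1)/2}2^{-D}\ge\frac12+\frac1{2D}.$$
Use the last value as the target. For $\epsilon\le1/(3n)$, a set meets all targets within $\epsilon$ exactly when it contains a cover, in which case it meets them exactly. ∎

For the other two parts we reduce from Min-Rep, a minimization form of label cover. An instance has left and right *labels* and a list of *constraints*. Each constraint is a non-empty set of left–right pairs that forms vertex-disjoint stars centered at right labels. A set of labels *covers* a constraint if it contains both ends of one of its pairs. Let $N$ be the instance size. For every $\delta>0$, finding a smallest set that covers all constraints is quasi-NP-hard to approximate within $2^{\log^{1-\delta}N}$ (Raz, 1998; Kortsarz, 2001).

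Both reductions create an agent for each label and $N+1$ readers for each constraint, with $N\le n\le\mathrm{poly}(N)$. Each reader has its own private agents. We choose the targets and $\epsilon=1/\mathrm{poly}(N)$ so that:

- if $S$ covers a constraint, its readers meet their targets;
- if $S$ does not cover it, each of its readers with no private agent in $S$ misses its target by more than $\epsilon$.

Then $\mathrm{OPT}$ is at most the Min-Rep optimum. An $(\alpha,\epsilon)$-solution of size at most $N$ avoids the private agents of some reader of each constraint, so it contains a cover. A larger solution can be replaced by the set of all labels. Either way we obtain an $\alpha$-approximation for Min-Rep.

**Proof of Theorem 3.8(b).** A reader gives weight $1$ to each label of its constraint and to each of $N$ private *blockers*. It gives the sum of these weights to a private anchor. If the anchor does not err, the reader is correct. If the anchor errs and is not improved, the reader is correct exactly when none of its unimproved labels or blockers errs.

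Define a distribution $\nu$ on error vectors. Choose uniformly among the $m$ combinations of a reader and a pair of its constraint. The erring agents are the two labels of the pair, all anchors, and the blockers of all other readers. Let $\chi_I=\prod_{j\in I}(1-2\xi_j)$ and $\eta=n^{-2}$, and define
$$\pi(\xi)=\eta\,\nu(\xi)+2^{-n}\Big(1-\eta-\eta\sum_{1\le|I|\le2}\mathbb E_\nu[\chi_I]\,\chi_I(\xi)\Big).$$
The bracket lies in $[0,2]$ and has uniform average $1-\eta$. So $\pi$ is a probability distribution, and its second part can be sampled by rejection. Moreover $\mathbb E_\pi\chi_I=0$ for $1\le|I|\le2$. The errors are thus pairwise independent with rate $1/2$.

If $S$ covers a constraint, each of its readers has accuracy at least $1/2+\eta/m$, which we take as the target. Otherwise, consider one of its readers with no private agent in $S$. Under $\nu$ this reader is always faulty. The second part of $\pi$ gives mass at most $2^{-N}$ to the event that its anchor errs and none of its blockers does. Its accuracy is therefore at most $1/2+2^{-N}$. For large $N$, we can take $\epsilon=\eta/(2m)$. ∎

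**Proof of Theorem 3.8(c).** Here $0<\gamma<1$. Fix a rational $\rho$ with $\max(1,2\gamma)<\rho<1+\gamma$, and put
$$\sigma=\min\big(\gamma,\ \rho-\max(1,2\gamma)\big),\qquad u=\lceil2N/\sigma\rceil,\qquad p=1/(8N^3).$$
Right labels have error rate $p$, and left labels have error rate $p^2$.

Consider a constraint with stars $1,\dots,m$, and let $t=u^{m+2}$. Each of its readers gives weight $u^\ell$ to the labels of star $\ell$. For each $\ell$, it also gives weight $t-\rho u^\ell$ to a private *selector* with error rate $p$. Let $w$ be the sum of these weights. Add a private anchor of weight $|w-2t|$, with error rate $1$ if $w\ge2t$ and $0$ otherwise. If no private agent is improved, the reader is correct exactly when the harm of its labels and selectors is at most $t$.

If no selector errs, the reader is correct. If two or more err, it is faulty. Suppose only selector $\ell$ errs. The reader is then correct exactly when the harm of the labels is at most $\rho u^\ell$. An error in a higher star contributes at least $\gamma u^{\ell+1}>\rho u^\ell$, even if that label is improved. All lower stars together contribute at most $\sigma u^\ell$. So when no higher star has an error, the choice of $\rho$ gives:

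- if at most one label of star $\ell$ errs, the reader is correct;
- if exactly two err, it is correct if and only if both are improved;
- if more than two err and none is improved, it is faulty.

In particular, the reader's accuracy for $S=\emptyset$ can be computed in polynomial time.

If $S$ contains a pair of star $\ell$, the reader gains on the event that, among its labels and selectors, exactly this pair and selector $\ell$ err. This event has probability at least $p^4(1-2Np)\ge p^4/2$. If $S$ contains no pair of the constraint, a gain requires errors by a selector and by two left labels, because each star has only one right label. This has probability at most $Np\cdot N^2p^4=p^4/8$. Set the target to the initial accuracy plus $p^4/2$, and take $\epsilon=p^4/4$. ∎
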